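# Extensions of the Frank-and-Wolfe theorem to sparse integer variables with real data

Claude

*Autonomous unpublished manuscript*

**Abstract.** With irrational data, the Frank-and-Wolfe theorem fails as soon as two variables are integers. We ask how large a set $E\subset\mathbb N$ can be if the theorem is to hold, for linear constraints and all real data, when the integer variables are confined to $E$. With two such variables, $|E\cap[0,R]|$ can eventually exceed any prescribed function $o(R)$. With arbitrarily many, it can eventually exceed any prescribed function $R^{o(1)}$. Both rates are optimal, the second by a theorem of Walsberg. Our sets also allow either additional variables in a compact set, as in Kummer's theorem, or cubic objectives. The sets of the second kind can be added to the finite unions of Motzkin Frank-and-Wolfe sets without losing invariance under unions, intersections, products and affine maps. For sets closed under three operations on binary digits, flat asymptotes of $E\times E$ are the only obstruction.

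**Keywords.** Frank-and-Wolfe theorem — mixed integer optimization — asymptotes — Motzkin sets

## 1. Introduction

A *Frank-and-Wolfe set*, or *FW*-set, is a set on which each quadratic function that is bounded below has a minimizer. Polyhedra are *FW*-sets [8]. By a theorem of Kummer [10], so are the sets $K+D$ with $K$ compact and $D$ a polyhedral cone. Martínez-Legaz, Noll and Sosa [13] call these *FWM*-sets and prove that no other closed convex cone $D$ will do. They also show that the class *FWMU* of finite unions of *FWM*-sets is invariant under intersections, products, affine images and affine pre-images.

Further *FW*-sets are cut from a polyhedron by one convex quadratic [12] or convex polynomial [11] inequality. These cannot in general be added to such a calculus, since the product of a disk and a parabolic region is not *FW* [13, Example 3]. Here we determine how far *FWMU* can be extended in another direction, which [13] opened by dropping convexity: by unbounded sets of integers.

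The known attainment theorems for mixed integer programs rest on rationality assumptions; see Meyer [14], Bank and Hansel [2], and Bank and Mandel [3]. Del Pia and Sommerfeld [5] recently showed that real data can be allowed with one integer variable, but not with two. For instance, $(z_1-\sqrt2z_2-\frac12)^2$ has no minimizer on $\mathbb N^2$. We therefore restrict the integer variables to a set $E\subset\mathbb N$ and consider

$$\text{minimize } f(z,u,w)\quad\text{subject to}\quad (z,u,w)\in P,\quad z\in E^k,\quad u\in K,\quad w\in\mathbb R^m. \tag{1}$$

Here $P$ is a polyhedron, $K$ is compact, and all data are real. The objective is quadratic, or cubic if $u$ is absent.

Our main result, Theorem 5, gives the exact growth rates of $|E\cap[0,R]|$ that are compatible with attainment in all these programs. They are $o(R)$ for $k=2$, and $R^{o(1)}$ if one set has to serve for every $k$. Necessity in the second case follows from a theorem of Walsberg [16]: if $E$ has positive coarse Minkowski dimension, then a linear image of some $E^k$ is dense in $\mathbb R$. Our contribution is the construction of sets that reach the two bounds. Sparsity alone does not suffice, as even $E=\{2^{2^i}:i\in\mathbb N\}$ fails (Example 2). We do not determine the optimal rate for a fixed $k\ge3$.

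The method is to show that every sequence in the feasible set has a subsequence accompanied by a geometric grid of feasible points. On such a grid, the leading terms of a nonnegative form of degree at most three cannot cancel. This is related to the retractive sets of Bertsekas and Tseng [4], and it uses the familiar expansion of a sequence along successive limit directions, see for instance [7]. The thin digital sets of Section 4 are modelled on the hereditary, spreading, compact families of Banach space theory, which go back to Schreier [15]. The good behavior of the powers of two under real coefficients is known in model theory from van den Dries [6].

Section 2 introduces the grid property, and Section 3 derives the attainment theorems from it. Section 4 verifies the property for sets defined by binary digits. Section 5 treats invariance, and Section 6 the growth rates.

## Notations

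We write $\mathbb N=\{0,1,2,\dots\}$ and $N_E(R)=|E\cap[0,R]|$. Polyhedra are closed and convex. The empty set counts as a *FW*-set.

An *asymptotic direction* of $F$ is a nonzero limit of $x^\nu/\tau_\nu$ with $x^\nu\in F$ and $\tau_\nu\to\infty$. It is *rational* if it is a multiple of an integer vector. An *$f$-asymptote* of $F$ is an affine manifold that misses $F$ and has distance zero from it.

We use three elementary facts from [13, Section 2]: *FW*-sets are closed, they have no $f$-asymptotes, and their affine images and finite unions are *FW*.

## 2. Admissible sets and the grid property

The property we are looking for is the following.

**Definition 1.** A set $Z\subset\mathbb Z^k$ is *admissible* if for all $m\ge0$, all compact sets $K$ and all polyhedra $P$:

(a) $(Z\times K\times\mathbb R^m)\cap P$ is a *FW*-set;

(b) if $(Z\times\mathbb R^m)\cap P$ is nonempty, then every polynomial of degree at most three that is bounded below on it attains its infimum there.

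**Remark 1.** For $Z=\{0\}$, part (a) contains Kummer's theorem, and (b) is the theorem of Andronov, Belousov and Shironin [1], see also Klatte [9]. A compact factor cannot be allowed in (b), because a cubic on the product of a disk and a line may have a finite unattained infimum [13, Example 3]. Degree four is excluded by $x^2+(xy-1)^2$ on $\mathbb R^2$.

A *scale* of length $r\ge0$ is a sequence of positive vectors $s^\nu\in\mathbb R^r$ with $s_j^\nu/s_{j+1}^\nu\to\infty$ for $j=1,\dots,r$, where $s^\nu_{r+1}=1$. For $g\in\mathbb N$ put

$$\Lambda_r(g)=\{(2^{n_1},\dots,2^{n_r}):\ n_j\in\mathbb Z,\ n_j-n_{j+1}\ge g\text{ for }j=1,\dots,r\},\qquad n_{r+1}=0.$$

**Definition 2.** A closed set $F\subset\mathbb R^n$ has the *grid property* if every sequence in $F$ has a subsequence such that

$$x^\nu=y^\nu+Vs^\nu\qquad\text{and}\qquad y^\nu+V\Lambda_r(g)\subset F\quad\text{for all }\nu. \tag{2}$$

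Here $y^\nu$ converges, $s^\nu$ is a scale of some length $r$, and the matrix $V=(v_1,\dots,v_r)$ and the number $g$ do not depend on $\nu$. For $r=0$, condition (2) just says that $x^\nu$ converges.

**Proposition 1.** *If $F$ has the grid property, then so do $F\times K$ for compact $K$, $F\cap P$ for a polyhedron $P$, and $F\times\mathbb R$.*

*Proof.* 1) Given $(x^\nu,u^\nu)\in F\times K$, arrange that (2) holds and $u^\nu$ converges. Append $u^\nu$ to $y^\nu$ and zero rows to $V$.

2) Let $x^\nu\in F\cap P$ satisfy (2), and let $a^{\mathsf T}x\le\beta$ be one of the inequalities defining $P$. If $a^{\mathsf T}V=0$, then $a^{\mathsf T}(y^\nu+Vt)=a^{\mathsf T}x^\nu\le\beta$ for all $t$. Otherwise the first nonzero entry of $a^{\mathsf T}V$ is negative, since a positive one would give $a^{\mathsf T}x^\nu\to+\infty$. The supremum of $a^{\mathsf T}Vt$ over $\Lambda_r(g)$ then tends to $-\infty$ as $g\to\infty$. As $y^\nu$ is bounded, a larger $g$ gives $y^\nu+V\Lambda_r(g)\subset F\cap P$ for all $\nu$.

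3) Let $(x^\nu,w^\nu)\in F\times\mathbb R$, with $x^\nu$ as in (2). Put $\rho^\nu_1=w^\nu$. For $j=1,\dots,r$, as long as $\rho_j^\nu/s_j^\nu$ is bounded, pass to a subsequence on which it has a limit $a_j$, and set

$$\rho^\nu_{j+1}=\rho^\nu_j-a_js_j^\nu=o(s_j^\nu).$$

If this ends with a bounded sequence $\rho_{r+1}^\nu$, we may assume that it converges. Then the points $(y^\nu,\rho_{r+1}^\nu)$ and the columns $(v_j,a_j)$ give (2) for $F\times\mathbb R$.

Otherwise let $j\le r+1$ be the first index for which $\rho_j^\nu/s_j^\nu$ is unbounded. Along a subsequence, $\rho_j^\nu$ has constant sign and $|\rho_j^\nu|/s_j^\nu\to\infty$. Use the points $(y^\nu,0)$ and the columns $(v_i,a_i)$, with $a_i=0$ for $i\ge j$. Insert $|\rho^\nu_j|$ into the scale in front of $s_j^\nu$, with column $(0,\pm1)$. Deleting one coordinate maps $\Lambda_{r+1}(g)$ into $\Lambda_r(g)$, so (2) holds again. ∎

## 3. Frank-and-Wolfe theorems for sets with the grid property

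The restriction on the degree enters through the next lemma.

**Lemma 1.** *Let $p(t)=\sum_{i\le j\le l}c_{ijl}t_it_jt_l$ be a cubic form on $\mathbb R^N$, and let $g\in\mathbb N$. Suppose that $p(2^{n_1},\dots,2^{n_N})\ge0$ for all integers with $n_a-n_{a+1}\ge g$, $a<N$. Let $s^\nu$ be positive vectors with $s_a^\nu/s_{a+1}^\nu\to\infty$ for $a<N$. Then for large $\nu$,*

$$p(s^\nu)\ge\tfrac12\sum_{i\le j\le l}|c_{ijl}|\,s_i^\nu s_j^\nu s_l^\nu .$$

*The corresponding statement holds for quadratic forms.*

*Proof.* Order the triples with nonzero coefficient componentwise, and let $(i,j,l)$ be a minimal one. We show that $c_{ijl}>0$. Define the nonincreasing weights

$$\omega_a=3\cdot\mathbf 1_{a\le i}+\mathbf 1_{a\le j}+4\cdot\mathbf 1_{a\le l}.$$

The triple $(i,j,l)$ has total weight at least $8+5+4=17$. By minimality, any other triple $(i',j',l')$ with nonzero coefficient has $i'>i$, or $j'>j$, or $l'>l$. In these three cases its weight is at most $5+5+5$, $8+4+4$, or $8+8+0$, hence at most $16$. Take $n_a=\tau\omega_a-ga$ and let the integer $\tau$ tend to infinity. The term with index $(i,j,l)$ dominates, so $c_{ijl}>0$.

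Thus a triple with negative coefficient lies strictly above a minimal triple. Along $s^\nu$, its monomial is negligible compared with that of the minimal triple. This gives the inequality. For a quadratic form $B$, apply the result to $t_1B(t)$. ∎

**Theorem 1.** *Every set $F$ with the grid property is a FW-set.*

*Proof.* Let $q$ be quadratic with finite infimum on $F$, which we may take to be $0$. Choose a minimizing sequence satisfying (2), with $y^\nu\to y$. Multiplying $v_j$ and dividing $s_j^\nu$ by $2^{g(r+1-j)}$, we may assume $g=0$. We may also assume $s_1^\nu\ge\dots\ge s_r^\nu\ge1$. Write

$$Q_\nu(t)=q(y^\nu+Vt)=B(t)+\sum_{j=1}^rc_j^\nu t_j+q(y^\nu).$$

The quadratic form $B$ is independent of $\nu$, the $c_j^\nu$ are bounded, and $Q_\nu\ge0$ on $\Lambda_r(0)$.

Let $d$ be the least index such that $t_d$ occurs in $B$, with $d=r+1$ if $B=0$. For $j<d$, evaluate $Q_\nu$ at $(2^n,\dots,2^n,1,\dots,1)$, where $2^n$ occurs $j$ times. Letting $n\to\infty$ gives $c_1^\nu+\dots+c_j^\nu\ge0$. Summation by parts yields

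$$\sum_{j<d}c_j^\nu(s_j^\nu-s_d^\nu)=\sum_{j<d}(c_1^\nu+\dots+c_j^\nu)(s_j^\nu-s_{j+1}^\nu)\ge0. \tag{3}$$

Suppose $B\ne0$. By (3), $\sum_{j\le r}c_j^\nu s_j^\nu\ge-Ls_d^\nu$ for a constant $L$. Since $2^n\Lambda_r(0)\subset\Lambda_r(0)$ for $n\in\mathbb N$, the form $B$ is nonnegative on $\Lambda_r(0)$. By homogeneity it satisfies the hypothesis of Lemma 1. As $t_d$ occurs in $B$, there is $\kappa>0$ with $B(s^\nu)\ge\kappa s_d^\nu s_r^\nu$ for large $\nu$. Hence

$$q(x^\nu)\ge s_d^\nu(\kappa s_r^\nu-L)+q(y^\nu)\to\infty,$$

a contradiction.

So $B=0$, and (3) says that $Q_\nu(\mathbf 1)\le Q_\nu(s^\nu)=q(x^\nu)$, where $\mathbf 1=(1,\dots,1)\in\Lambda_r(0)$. The limit point $y+V\mathbf 1$ belongs to $F$ and minimizes $q$. ∎

**Theorem 2.** *Every set $Z\subset\mathbb Z^k$ with the grid property is admissible.*

*Proof.* Part (a) follows from Proposition 1 and Theorem 1. For (b), let $f$ have degree at most three and infimum $0$ on $F=(Z\times\mathbb R^m)\cap P$. By Proposition 1 there is a minimizing sequence satisfying (2), with $y^\nu\to y$.

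1) For fixed $t\in\Lambda_r(g)$, the first $k$ coordinates of $y^\nu+Vt$ are integers and converge. We may therefore assume $y^\nu-y\in\{0\}\times\mathbb R^m$. Along a subsequence,

$$y^\nu=y+U\varepsilon^\nu,\qquad\varepsilon^\nu>0,\quad\varepsilon_1^\nu\to0,\quad\varepsilon_i^\nu/\varepsilon_{i+1}^\nu\to\infty,$$

where the columns of $U$, if there are any, lie in $\{0\}\times\mathbb R^m$. Indeed, if $y^\nu-y$ vanishes along a subsequence, we stop. Otherwise let the first column $u_1$ be a subsequential limit of $(y^\nu-y)/\|y^\nu-y\|$, and put $\varepsilon_1^\nu=u_1^{\mathsf T}(y^\nu-y)$. The remainder is $o(\varepsilon_1^\nu)$ and orthogonal to $u_1$, and we repeat the step with it.

Put $W=(V,y,U)$ and $\sigma^\nu=(s^\nu,1,\varepsilon^\nu)\in\mathbb R^N$. Then $x^\nu=W\sigma^\nu$, and all ratios $\sigma_a^\nu/\sigma_{a+1}^\nu$ tend to infinity.

2) We claim that, for large $g$, we have $Wt\in F$ whenever $t=(2^{n_1},\dots,2^{n_N})$ with integers satisfying $n_a-n_{a+1}\ge g$ and $n_{r+1}=0$. The first $k$ coordinates of $Wt$ form a point of $Z$ by (2). Each inequality $\alpha^{\mathsf T}x\le\beta$ of $P$ gives a linear form $\alpha^{\mathsf T}Wt-\beta t_{r+1}$ that is nonpositive along $\sigma^\nu$. Either this form vanishes or its first nonzero coefficient is negative. The claim follows.

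3) By 2) and homogeneity, the cubic form $p(t)=t_{r+1}^3f(Wt/t_{r+1})$ satisfies the hypothesis of Lemma 1. Since $p(\sigma^\nu)=f(x^\nu)\to0$, every monomial occurring in $p$ tends to zero along $\sigma^\nu$. Each must therefore contain a variable $t_a$ with $a>r+1$. Hence $f(y+Vt')=p(t',1,0)=0$ for all $t'\in\mathbb R^r$. For $t'\in\Lambda_r(g)$, the point $y+Vt'$ lies in the closed set $F$, so it is a minimizer. ∎

**Remark 2.** The sets $\{0\}$ and $\mathbb Z$ clearly have the grid property. So Theorem 2 includes the results of [1, 8, 10], none of which was used, as well as the linearly constrained quadratic and cubic cases with one integer variable from [5].

## 4. Digital sets

We identify natural numbers with their binary expansions, allowing leading zeros.

**Definition 3.** A nonempty set $E\subset\mathbb N$ is *digital* if it is closed under the following operations:

- (D1) replacing a digit $1$ by $0$;
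- (D2) inserting a digit $0$ at any place, including the end;
- (D3) deleting a final digit $0$.

A digital set is *thin* if there is no infinite binary word with infinitely many ones whose initial segments all belong to $E$.

By (D1) and (D3), every block of consecutive digits of an element of a digital set is again an element.

**Example 1.** Let $h:\mathbb N\to[1,\infty]$ be nondecreasing with $h(m)\to\infty$. Put

$$E_h=\Big\{\sum_{i\in I}2^i:\ I\subset\mathbb N\text{ finite},\ |i-i'|\ge h(|I|)\text{ for all distinct }i,i'\in I\Big\}.$$

This set is digital. It is thin because the distance between the first two ones bounds the number of ones. If $h(m)=1$ for $m\le b$ and $h(m)=\infty$ otherwise, then $E_h$ consists of the numbers with at most $b$ nonzero digits.

**Proposition 2.** *Every product $Z=E_1\times\dots\times E_k$ of thin digital sets has the grid property. In (2) one can take $y^\nu$ constant and the columns of $V$ rational and linearly independent.*

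*Proof.* Let $z^\nu=\sum_i2^ie_i^\nu$ be a sequence in $Z$, with digit vectors $e_i^\nu\in\{0,1\}^k$ and $e_i^\nu=0$ for $i<0$. We pass to subsequences without changing notation.

1) Suppose linearly independent vectors $v_1,\dots,v_{j-1}$ have been found. Let $\pi_j$ be the orthogonal projection onto the orthogonal complement of their span, so that $\pi_1$ is the identity. Let $m_j^\nu$ be the least integer $m\ge-1$ such that

$$\sum_{i>m}2^i\pi_je_i^\nu=0. \tag{4}$$

If $m_j^\nu$ is bounded, we stop and put $r=j-1$.

Otherwise we may assume $m_j^\nu\to\infty$. By a diagonal argument we may also assume that, for each $t\ge0$, the vector $e^\nu_{m_j^\nu-t}$ is eventually equal to some $e_t$. The $a$-th coordinates of $e_0,e_1,\dots$ form an infinite word. Its initial segments are blocks of digits of elements of $E_a$, so they belong to $E_a$. Since all the $E_a$ are thin, there is $L_j$ with $e_t=0$ for $t>L_j$. Define

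$$v_j=\sum_{t=0}^{L_j}2^{-t}e_t.$$

By (4) and dominated convergence,

$$2^{-m_j^\nu}\pi_jz^\nu=\sum_{t\ge0}2^{-t}\pi_je^\nu_{m_j^\nu-t}\longrightarrow\pi_jv_j. \tag{5}$$

Moreover $\pi_jv_j\ne0$, since otherwise $m_j^\nu-L_j-1$ would satisfy (4) for large $\nu$. Hence $v_1,\dots,v_j$ are linearly independent, and the process stops with $r\le k$.

2) When it stops, we may assume that $m_{r+1}^\nu=m_*$ and $y=\sum_{i\le m_*}2^ie_i^\nu$ are constant. Then (4) gives $\pi_{r+1}(z^\nu-y)=0$, so

$$z^\nu=y+\sum_{j=1}^rs_j^\nu v_j$$

for certain real numbers $s_j^\nu$. Substitute this in (5). The vectors $\pi_jv_j,\dots,\pi_jv_r$ are linearly independent, so $2^{-m_j^\nu}s_j^\nu\to1$ and $2^{-m_j^\nu}s_i^\nu\to0$ for $i>j$. After discarding finitely many terms, $s^\nu$ is a scale. Also $m_j^\nu-m_{j+1}^\nu\to\infty$ for $j\le r$.

3) It remains to find the grid when $r\ge1$. Fix one large index $\mu$. The windows of digit positions $[m_j^\mu-L_j,m_j^\mu]$, $j\le r$, and $[0,m_*]$ are then disjoint. The digits of $z^\mu$ in the $j$-th window contribute exactly $2^{m_j^\mu}v_j$. Erasing all digits outside the windows by (D1) gives

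$$y+\sum_{j=1}^r2^{m_j^\mu}v_j\in Z.$$

By (D2) we may insert any number of zeros directly below each of the first $r$ windows, in all coordinates at once. Thus $y+V\Lambda_r(g)\subset Z$ for $g=m_1^\mu$. ∎

**Remark 3.** Every linear image $T(Z)$ of such a product has only finitely many points in each bounded set. Indeed, if $T(y+Vs^\nu)$ is bounded, then $TV=0$. Consequently no subset of $Z$ has an $f$-asymptote.

Admissibility, however, does not pass to subsets.

**Example 2.** The set $E=\{2^{2^i}:i\in\mathbb N\}$ lies in the thin digital set $\{0,1,2,4,8,\dots\}$, so no power of $E$ has an $f$-asymptote. Adapting [13, Example 3], consider

$$\text{minimize } z_1u_1-2z_2u_2+2\quad\text{subject to}\quad z\in E^2,\quad z_1\ge2z_2,\quad(u_1-1)^2+u_2^2\le1.$$

Feasibility forces $z_1\ge z_2^2$, and equality occurs for arbitrarily large $z$. The minimum over $u$ is $z_1+2-\sqrt{z_1^2+4z_2^2}$. This is positive and tends to zero along $z_1=z_2^2$. Hence $E^2$ is not admissible.

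## 5. Invariance properties

**Definition 4.** A class of *FW*-sets is *stable* if it contains the *FWM*-sets and is closed under finite unions, intersections and products, and under images and pre-images by real affine maps.

The class *FWMU* is stable by [13, Section 5]. Let $\mathcal S$ be the class of finite unions of sets

$$T\big((Z\times K\times\mathbb R^m)\cap P\big),$$

where $Z$ is a finite product of thin digital sets, $K$ is compact, $P$ is a polyhedron and $T$ is affine.

**Theorem 3.** *The class $\mathcal S$ is stable and contains every thin digital set.*

*Proof.* Its members are *FW*-sets by Proposition 2, Theorem 2, and the invariance of *FW*-sets under images and unions. It clearly contains the thin digital sets. It contains the *FWM*-set $K+D\subset\mathbb R^n$, which is the image of $(K\times\mathbb R^n)\cap(\mathbb R^n\times D)$ under addition.

Closure under unions, products and images is immediate. Closure under intersection with a polyhedron $P'$ follows from $T(X)\cap P'=T(X\cap T^{-1}(P'))$. Finally, $F_1\cap F_2$ is a projection of the intersection of $F_1\times F_2$ with the diagonal, and $T^{-1}(F)$ is a projection of the intersection of $\mathbb R^n\times F$ with the graph of $T$. ∎

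**Remark 4.** For each precision $b$, the class $\mathcal S$ contains the floating-point numbers $\{a2^n:a\in\mathbb Z,\ |a|<2^b,\ n\in\mathbb N\}$ with unbounded exponent. It also contains $\bigcup_{n\ge0}2^nP$ for every polyhedron $P=\{x:Ax\le c\}$, as one sees from the system $Ax\le zc$, $z\in\{1,2,4,\dots\}$. Its members can have infinitely many isolated asymptotic rays, as $\{1,2,4,\dots\}^2$ does. This cannot happen in *FWMU*.

For digital sets we obtain a counterpart of the characterization of Motzkin *FW*-sets in [13, Theorem 2].

**Theorem 4.** *For a digital set $E$, the following are equivalent:*

1. *$E$ is thin.*
2. *$E^k$ is admissible for every $k$.*
3. *$E$ belongs to a stable class.*
4. *$E\times E$ is a FW-set.*
5. *$E\times E$ has no $f$-asymptotes.*
6. *Every asymptotic direction of $E\times E$ is rational.*

*Proof.* Statement 1 implies 2 and 3 by Proposition 2 and Theorems 2 and 3. Each of these implies 4, which implies 5. Statement 1 also implies 6, because an unbounded sequence $y+Vs^\nu$ as in Proposition 2 has the rational limit direction $v_1$.

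Suppose $E$ is not thin. Take an infinite word as in Definition 3, with ones at the places $0=d_0<d_1<\cdots$. By (D2) we may assume $d_{t+1}-d_t\to\infty$. Then $\theta=\sum_t2^{-d_t}$ is irrational. The numbers

$$z_1^\nu=\sum_{t<\nu}2^{d_\nu-d_t},\qquad z_2^\nu=2^{d_\nu}$$

belong to $E$, and

$$\theta z_2^\nu-z_1^\nu=1+\sum_{t>\nu}2^{d_\nu-d_t}\to1.$$

The only integer point on the line $\theta z_2-z_1=1$ is $(-1,0)$, which is not in $E\times E$. So this line is an $f$-asymptote, and $(\theta,1)$ is an irrational asymptotic direction. Both 5 and 6 fail. ∎

## 6. Optimal growth rates

We begin with the upper bounds. Part (c) below is a quantitative form of Walsberg's theorem [16]; its short proof is included for completeness.

**Lemma 2.** *Let $G\subset\mathbb Z^k$. Suppose every $\alpha$ in a nonempty open set $\Omega\subset\mathbb R^k$ is orthogonal to some asymptotic direction of $G$. Then $G$ is not a FW-set.*

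*Proof.* Let $J$ be an open interval and $\beta\in J$. Given $\alpha\in\Omega$, choose $z^\nu\in G$ with $\|z^\nu\|\to\infty$ and $\alpha^{\mathsf T}z^\nu=o(\|z^\nu\|)$. The vectors

$$\alpha^\nu=\alpha+(\beta-\alpha^{\mathsf T}z^\nu)\,z^\nu/\|z^\nu\|^2$$

converge to $\alpha$ and satisfy $(\alpha^\nu)^{\mathsf T}z^\nu=\beta$. So the open set of those $\alpha\in\Omega$ for which $\alpha^{\mathsf T}G$ meets $J$ is dense in $\Omega$. By Baire's theorem, applied to the intervals with rational endpoints, some $\alpha^{\mathsf T}G$ is dense in $\mathbb R$. Being countable, it is not closed. ∎

**Proposition 3.** *Let $E\subset\mathbb N$.*

(a) *If $E^2$ is FW, then $N_E(R)=o(R)$.*

(b) *If $E^3$ is FW, then $N_E(R)=O(R^\delta)$ for some $\delta<1$ depending on $E$.*

(c) *If $E^{2m}$ is FW, then $N_E(R)=O(R^{1/m})$.*

*Proof.* (a) Suppose $N_E(R_\nu)\ge cR_\nu$ with $c>0$ and $R_\nu\to\infty$. Along a subsequence, $(E\cap[0,R_\nu])/R_\nu$ converges in the Hausdorff metric to a compact set $C\subset[0,1]$. Every neighborhood of $C$ eventually contains $N_E(R_\nu)$ disjoint intervals of length $1/R_\nu$, so $C$ has measure at least $c$.

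By Steinhaus' theorem, the difference set of a set of positive measure contains an interval. Applied to $\log(C\setminus\{0\})$, this shows that the quotients of elements of $C$ fill an open interval $J$. Thus $(\theta,1)$ is an asymptotic direction of $E^2$ for every $\theta\in J$, and Lemma 2 gives a contradiction.

(b) The set $\{(x-w,z-w):w,x,z\in E\}$ is *FW*. By Lemma 2, some $(\theta,1)$ with $0<\theta<1$ is not one of its asymptotic directions. Hence there are $0<a<b<1$ and $D_0>0$ such that no $w<x<z$ in $E$ with $z-w\ge D_0$ satisfy $a<(x-w)/(z-w)<b$.

Let $M(D)$ be the largest number of points of $E$ in a closed interval of length $D$. Taking for $w,z$ the first and last of these points, we get

$$M(D)\le\max\{M(D_0),\ M(aD)+M((1-b)D)\}.$$

Induction gives $M(D)=O(D^\delta)$, where $\delta<1$ solves $a^\delta+(1-b)^\delta=1$.

(c) Suppose $N_E(R_\nu)^m/R_\nu\to\infty$ with $R_\nu\to\infty$, and let $\alpha\in\mathbb R^m$. On $(E\cap[0,R_\nu])^m$, the function $\alpha^{\mathsf T}z$ takes its values in an interval of length $O(R_\nu)$. So some unit interval contains its values at a number of points tending to infinity. Among these are $z,z'$ with $\|z-z'\|\to\infty$ and $|\alpha^{\mathsf T}(z-z')|\le1$. By Lemma 2, the linear image $E^m-E^m$ of $E^{2m}$ is not *FW*. ∎

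The following sets show that (a) cannot be improved.

**Proposition 4.** *Let $\ell_j\in\mathbb N$ satisfy $\ell_j\to\infty$ and $\ell_j=o(2^j)$, and put*

$$E=\{2^j+u:\ j,u\in\mathbb N,\ u\le\ell_j\}\ \cup\ \{2^j+2^i:\ 0\le i<j\}.$$

*Then $E^2$ has the grid property.*

*Proof.* 1) A sequence in $E$ tending to infinity has a subsequence $2^{j_\nu}a+u^\nu$, with $j_\nu\to\infty$, of one of two types:

- (i) $a$ is an integer power of two, $u^\nu\in\mathbb N$ and $u^\nu=o(2^{j_\nu})$;
- (ii) $a$ is a sum of two distinct integer powers of two, and $u^\nu=0$.

For either type and any fixed $\mu$, we have $2^na+u^\mu\in E$ for all large $n$. Shifting $j_\nu$ by a constant and rescaling $a$ preserves the type.

2) Let $z^\nu\in E^2$. We may assume that each coordinate is constant or tends to infinity. Suppose a coordinate is constant, or the ratio of the coordinates tends to $0$ or $\infty$ along a subsequence. Then use the unbounded coordinates, in decreasing order, as the scale, and unit vectors as the columns of $V$. Since $E$ contains all powers of two, (2) holds.

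3) In the remaining case, 1) gives a subsequence $z^\nu=2^{j_\nu}a+u^\nu$ with $a=(a_1,a_2)$, each coordinate being of type (i) or (ii). The numbers

$$\Delta^\nu=u_1^\nu/a_1-u_2^\nu/a_2$$

are rational with a common denominator. We may therefore assume that $\Delta^\nu$ is constant or, by symmetry, that $\Delta^\nu\to+\infty$.

If $\Delta^\nu$ is constant, fix $\mu$ and put $y=u^\mu$. Then $z^\nu=y+s^\nu a$ with $s^\nu\to\infty$, and $y+2^na\in E^2$ for large $n$ by 1).

If $\Delta^\nu\to+\infty$, the first coordinate has type (i), so $a_1$ is a power of two. We have

$$z^\nu=s_1^\nu a+s_2^\nu(1,0),\qquad s_1^\nu=z_2^\nu/a_2,\quad s_2^\nu=a_1\Delta^\nu,$$

and $s^\nu$ is a scale. For large $g$, the corresponding grid points $(2^{n_1}a_1+2^{n_2},\,2^{n_1}a_2)$ lie in $E^2$. ∎

We can now state the main result. Say that $E$ *exceeds* $\varphi$ if $N_E(R)\ge\varphi(R)$ for all large $R$.

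**Theorem 5.** *Let $\varphi:[1,\infty)\to[1,\infty)$.*

(A) *The following are equivalent:*

1. *There is a set $E\subset\mathbb N$ exceeding $\varphi$ such that $E^2$ is admissible.*
2. *There is a set $E\subset\mathbb N$ exceeding $\varphi$ such that $E^2$ is a FW-set.*
3. *$\varphi(R)/R\to0$.*

(B) *The following are equivalent:*

1. *There is a set $E\subset\mathbb N$ exceeding $\varphi$ that belongs to the stable class $\mathcal S$ and all of whose powers are admissible.*
2. *There is a set $E\subset\mathbb N$ exceeding $\varphi$ all of whose powers are FW-sets.*
3. *$\log\varphi(R)/\log R\to0$.*

*Proof.* In both parts, 1 implies 2 trivially, and 2 implies 3 by Proposition 3. We show that 3 implies 1.

(A) For large $j$, let $\ell_j$ be the least integer that is at least $j$ and bounds $\varphi$ on $[2^{j+1},2^{j+2})$. For the other $j$ put $\ell_j=0$. Then $\ell_j\to\infty$ and $\ell_j=o(2^j)$. For the set $E$ of Proposition 4, $E^2$ is admissible by Theorem 2. If $2^{j+1}\le R<2^{j+2}$ and $j$ is large, then $N_E(R)\ge\ell_j\ge\varphi(R)$.

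(B) For $n\ge1$ define

$$\eta(n)=\frac1n+\sup_{R\ge2^n}\frac{\log\varphi(R)}{\log R},\qquad h(n)=\max\Big\{1,\Big\lfloor\frac1{2\eta(n)}\Big\rfloor\Big\},$$

and let $h(0)=1$. Then $h$ is nondecreasing and tends to infinity. The set $E_h$ of Example 1 belongs to $\mathcal S$ and has admissible powers, by Theorems 3 and 4.

Let $2^n\le R<2^{n+1}$. There are at least $n/h(n)$ multiples of $h(n)$ in $\{0,\dots,n-1\}$. Every subset $I$ of them has gaps at least $h(n)\ge h(|I|)$, and so defines an element of $E_h\cap[0,R]$. For large $n$ this gives

$$N_{E_h}(R)\ge2^{n/h(n)}\ge2^{2n\eta(n)}\ge R^{\eta(n)}\ge\varphi(R).\qquad∎$$

**Remark 5.** Every stable class is closed under products. By (B), any growth rate exceeded by a subset of $\mathbb N$ in some stable class is therefore already exceeded in $\mathcal S$. By Proposition 3(b), the nearly linear growth in (A) is impossible with three integer variables. For fixed $k\ge3$, a gap remains between Theorem 5(B) and Proposition 3.

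**Open question:** Given $k\ge3$, are there $\delta>0$ and a set $E\subset\mathbb N$ exceeding $R^\delta$ such that $E^k$ is admissible?
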